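# Influence Maximization Under a Linear-Threshold Model with Contrarian Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** In the negativity-aware Linear Threshold model (LT-N) of Yang, Wang and Truong, each user has two autonomy factors whose sum is at most one. The attitude rule remains well defined without this restriction. It then describes *contrarians*, who like a product more when their friends dislike it. We ask whether positive influence can still be approximately maximized. The objective is neither monotone nor submodular, and greedy seeding can lose a factor $\Omega(\sqrt n)$ on $n$ users. **Methodology/results:** We give a polynomial-time algorithm that competes with every seed set according to the share $\delta$ of its spread that is positive. The approximation factor is $O(\delta^{-1}\log(2/\delta))$ on every network and $O(\log(2/\delta))$ on acyclic networks. This yields unconditional factors $O((n\log n)^{1/3})$ and $O(\log n)$, respectively. The main tool is a covering lemma for self-avoiding reverse paths. We also prove that no constant factor independent of $\delta$ is possible unless P = NP, and that the independent cascade counterpart admits no constant factor even for $\delta\ge 1/4$. **Managerial implications:** Contrarians cost only a constant factor unless the best campaign is received overwhelmingly negatively. The same algorithm finds campaigns with large backlash.

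## 1. Introduction

Word of mouth does not always produce agreement. Some users distrust whatever their contacts praise and defend whatever their contacts attack. A campaign may then win supporters through its critics, and seeding one more influential user may lose them.

**Problem of interest.** In the LT-N model of Yang et al. (2019), a newly activated user $v$ turns positive with probability
$$\varphi\,\bigl(1-q^-(v)\bigr)+(1-\varphi)\,q^+(v).\tag{1}$$
Here $\varphi$ is the positive fraction of the most recent influence on $v$, and $q^+(v),q^-(v)$ are her autonomy factors. Those authors require the belief score $r(v)=q^+(v)+q^-(v)$ to be at most one, and they prove that the positive spread is then monotone submodular.

Yet (1) is a probability for all $q^+(v),q^-(v)\in[0,1]$. The restriction only excludes users for whom (1) decreases in $\varphi$. We call a user with $r(v)>1$ a *contrarian*, and we ask how much tractability survives when contrarians are admitted.

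**Overview of results.** In the **first part**, we give an algorithm that solves packing linear programs built from single-seed cascades and rounds their solutions. On every network, it is within a constant factor of every seed set whose spread is a constant fraction positive. On acyclic networks, it is within $O(\log n)$ of the optimum with no such condition (Theorem 1 and Corollary 1). Theorem 1 also applies to maximizing the *negative* spread, which is a non-monotone problem already in the original model.

In the **second part**, we prove three limits.

- Dependence on the positive share is unavoidable as soon as belief scores may exceed one (Theorem 2).
- If seeds must come from a given list, a single contrarian rules out polylogarithmic factors on cyclic networks, under a standard complexity assumption (Theorem 3). Our algorithm allows such lists, so this separates cyclic from acyclic networks.
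- The constant-factor guarantee fails for independent cascades with heterogeneous quality factors (Proposition 1).

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 present the algorithm and the hardness results. Full proofs are in the Appendix.

## 2. Literature Review

Kempe et al. (2003) obtained a $(1-1/e-\epsilon)$-approximation for the Linear Threshold (LT) model through its live-edge representation. Chen et al. (2010) and Venkatramanan and Kumar (2010) expressed LT influence through simple paths. Liu and Tao (2026) showed that the problem is APX-hard even on acyclic networks. Schoenebeck and Tao (2017) showed that slight violations of submodularity in the activation rule can cause polynomial inapproximability.

### 2.1. Negative and Signed Influence

Chen et al. (2011) added negative opinions to independent cascades (IC-N), with one quality factor shared by all users. Yang et al. (2019) showed that greedy fails in IC-N when these factors vary, and they introduced LT-N to accommodate heterogeneous users.

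Contrarians are familiar in opinion dynamics (Galam 2004). In the signed voter model, seeds only set initial conditions and the objective is linear (Li et al. 2013). Signed threshold models lose submodularity (Shen et al. 2015, Zahoor et al. 2026). For the problem studied here, we know of no earlier guarantee beyond the elementary $O(\sqrt n)$ factor that follows from subadditivity.

### 2.2. First-Visit Objectives

The closest algorithmic result is the constant-factor approximation of Désir et al. (2020) for constrained assortment optimization under Markov chain choice. There, the reward depends only on the first selected state that a chain visits. Here it also depends on the route, and the route ends when it meets itself.

We use two classical ideas: the last-exit decomposition (see Lawler and Limic 2010) and the argument of Khas'minskii (1959) that uniformly bounded expected occupation gives exponential tails. The first does not hold exactly for self-avoiding paths, and Lemma 3 supplies a replacement. Our reductions use disjointness to test where a path has been, an idea that goes back to Fortune et al. (1980).

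## 3. Diffusion Model with Contrarians

The network is a directed graph on a set $\mathcal V$ of $n$ nodes, with nonnegative weights satisfying $\sum_u w(u,v)\le1$. Seeds start active and positive. Every other node $v$ draws an independent uniform threshold in $[0,1]$. It activates once the weight of its active in-neighbors reaches that threshold.

On activation, $v$ turns positive with probability (1) and negative otherwise. In (1), $\varphi$ is the weighted positive fraction among the in-neighbors activated in the preceding step. The factors $q^\pm(v)\in[0,1]$ are arbitrary.

### 3.1. Influence Maximization

Let $f^+(S)$ and $f^-(S)$ be the expected final numbers of positive and negative nodes under seed set $S$, and let $f=f^++f^-$. Fix a target sign $\star\in\{+,-\}$. We maximize $f^\star(S)$ over *feasible* sets, meaning sets of at most $K$ eligible nodes. All nodes are eligible unless a list is specified, and we assume at least $K$ are.

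**Example 1.** Nodes $s_1,\dots,s_K$ each point with weight $1/K$ to a node $z$ with $(q^+,q^-)=(0,1)$. Node $z$ points with weight one to $K^2$ leaves with factors $(1,1)$ and to $2K$ leaves with factors $(0,0)$.

The best single seed is $z$, but every feasible set containing $z$ has $f^+\le3K$. The set $S=\{s_1,\dots,s_K\}$ has $f^+(S)=K^2+K=(1-o(1))n$. Thus greedy loses a factor $\Omega(\sqrt n)$. Adding $z$ to $S$ lowers $f^+$ and raises the marginal value of a contrarian leaf from zero to one. Hence $f^+$ is neither monotone nor submodular.

### 3.2. Reverse Paths

Independently, let each node $v$ choose parent $u$ with probability $w(u,v)$, and no parent with the remaining probability. Let it also draw an independent *correction* $c_v:\{+,-\}\to\{+,-\}$. The two values are drawn independently, with $c_v(+)=-$ with probability $q^-(v)$ and $c_v(-)=+$ with probability $q^+(v)$. A correction is the identity, the flip, or a constant. This extends the correction sampling of Yang et al. (2019) by allowing flips.

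The *reverse path* $v=X_0,X_1,\dots$ follows parents. It ends when there is no parent or the parent has already been visited. Write $C_t=c_{X_0}\circ\cdots\circ c_{X_{t-1}}$, with $C_0$ the identity.

**Lemma 1.** *The diffusion can be realized so that $v$ is activated exactly when its reverse path meets $S$. If the first visit to $S$ is at position $t$, then $v$ has attitude $C_t(+)$.*

We split the objective into two *channels*.

- In **channel 1**, the path also ends at any node with a constant correction. A step is *odd* if the node it leaves has the flip correction. Position $t$ is *rewarded* if $C_t(+)=\star$.
- In **channel 2**, the path is unchanged and no step is odd. Position $t$ is rewarded if $C_t$ is the constant map $\star$.

Fix a channel. Let $\mathbb P_v$ be the law of the path from $v$, and put $\mathbf P=\sum_v\mathbb P_v$ and $\mathbf E=\sum_v\mathbb E_v$. Define
$$g(S)=\mathbf P(\text{the path meets }S\text{ and its first visit is rewarded}),\qquad h(S)=\mathbf P(\text{the path meets }S).$$
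Then $h\le f$, and $f^\star$ is the sum of the two channels' functions $g$.

Let $\mathcal F_t$ record the starting node and the first $t$ steps, including their corrections. It determines whether position $t$ is rewarded. Both channels have the following two properties.

**(P)** After a rewarded position, a later position is rewarded exactly when an even number of odd steps separates the two.

**(F)** Given $\mathcal F_t$, the path from position $t$ onward is distributed as a *fresh* path with law $\mathbb P_{X_t}$, cut just before it first enters $\{X_0,\dots,X_{t-1}\}$. On an acyclic network it is never cut.

Property (F) holds because each node's independent choices are used at most once. Our analysis also allows the law of a correction to depend on the chosen parent, so it covers friend and foe edges.

## 4. Seeding in the Presence of Contrarians

### 4.1. Algorithm

For a fixed channel, put $p(s)=g(\{s\})$, $a(s)=h(\{s\})$ and $G(u,s)=\mathbb P_u(\text{the path visits }s)$. Let $Q$ be the set of vectors $y\in[0,1]^{\mathcal V}$, supported on eligible nodes, such that
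$$\sum_s y_s\le K,\qquad \sum_sG(u,s)\,y_s\le1\quad\text{for all }u.$$
The last constraints say that a path from any node meets at most one unit of fractional seeds in expectation. All logarithms are to base two.

**Algorithm 1.** For each channel and each $k=1,\dots,\lceil2\log n\rceil+17$:

1. Find $y\in Q$ maximizing $(p-2^{-k}a)\cdot y$.
2. Draw a set containing each node $s$ independently with probability $y_s/(8k)$. Replace it by $\emptyset$ if it has more than $K$ nodes.

Repeat each draw polynomially many times, and return the set with the largest estimated $f^\star$. All coefficients and values are estimated by simulation.

### 4.2. Approximation Analysis

**Theorem 1.** *There is an absolute constant $c>0$ for which the following holds. Algorithm 1 runs in polynomial time and, with probability at least $0.99$, returns a feasible set $\hat S$ such that, for every feasible $S$ with $f^\star(S)\ge1$ and $\delta=f^\star(S)/f(S)$,*
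$$f^\star(\hat S)\ \ge\ \begin{cases}\dfrac{c\,\delta}{\log(2/\delta)}\,f^\star(S)&\text{on every network},\\[2ex]\dfrac{c}{\log(2/\delta)}\,f^\star(S)&\text{on acyclic networks}.\end{cases}$$

For positive influence, every nonempty $S$ satisfies $f^+(S)\ge1$.

*Proof sketch.* Along any path, the load of $y\in Q$ has an exponential tail. Sampling at rate $1/(8k)$ therefore leaves most rewarded visits unobstructed (Lemma 2).

It remains to show that $Q$ contains a good vector. On an acyclic network, we weight each $s\in S$ by the probability that no later visit to $S$ has the same parity. With cycles this fails, because a path may collide with its own past much sooner than a fresh path would end. We instead choose weights by a fixed point and control collisions with a stopping time (Lemma 3). Finally, nodes whose visits are rarely rewarded admit few changes of parity, which handles the flips (Lemma 4). See Appendix B. ∎

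**Corollary 1.** *Positive influence can be approximated in randomized polynomial time within $O(\log n)$ on acyclic networks and within $O((n\log n)^{1/3})$ on all networks.*

*Proof.* Let $Z\ge1$ be the optimum. An optimal set has $\delta\ge Z/n$, which gives the first claim and a factor $O((n/Z)\log n)$ in general. Any $K$ seeds achieve at least $K$. Lemma 1 gives $f^+(S)\le\sum_{s\in S}f^+(\{s\})$, so the best single seed achieves at least $Z/K$. One of these two choices is within $\sqrt Z$ of the optimum. The smaller of $\sqrt Z$ and $(n/Z)\log n$ is at most $(n\log n)^{1/3}$. ∎

## 5. Limits of Approximation

The first result shows that $r=1$ is the exact boundary for a uniform constant factor.

**Theorem 2.** *For all $C\ge1$ and $\eta>0$ there is $\delta_0>0$ such that maximizing $f^+$ is NP-hard to approximate within $C$, even when all nodes are eligible, $r(v)\le1+\eta$ for all $v$, and the optimum is at least $\delta_0n$. The same holds for maximizing $f^-$ with $r(v)\le1$ for all $v$.*

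*Proof sketch.* We reduce from independent set. A reverse path visits the neighbors of a vertex, passes an always-negative user, and returns to that vertex. The return route crosses every incorrect outward route, so self-avoidance removes the incorrect paths. See Appendix C.1. ∎

**Theorem 3.** *Fix $\epsilon\in(0,1/3)$. With a list of eligible seeds, no randomized polynomial-time algorithm approximates the maximum of $f^+$ within $2^{(\log n)^{1/3-\epsilon}}$, unless NP has randomized quasi-polynomial-time algorithms. This holds with a single contrarian.*

In our model, Theorem 1 finds $\Omega(n)$ positive users whenever $n/4$ are attainable. The next result rules this out for IC-N. It extends the failure of greedy observed by Yang et al. (2019) to all efficient algorithms.

**Proposition 1.** *For IC-N with quality factors in $\{0,1\}$ and every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish an optimal positive spread of at least $n/4$ from one of at most $\epsilon n$.*

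The proofs are in Appendices C.2 and C.3.

## 6. Conclusion

Contrarians destroy monotonicity and submodularity, but the path structure of linear thresholds still supports approximation. A constant factor is achievable for every fixed positive share, and no single constant works for all shares unless P = NP.

The optimal factors remain open, and our constants are not optimized. On acyclic networks we know only APX-hardness against the $O(\log n)$ upper bound. On general networks we do not know the best dependence on $\delta$, or whether Theorem 3 holds when every node is eligible.

## Appendix A. Proof of Lemma 1

Let each non-seed activate one step after its parent, taking the parent's attitude transformed by its own correction. The final states are then as claimed. It remains to compare this process with the threshold process.

Let $A_\tau$ be the active set after step $\tau$, and write $w(A,v)=\sum_{u\in A}w(u,v)$. Given the history through step $\tau-1$, the inactive nodes have independent choices. Each is conditioned only on having no parent in $A_{\tau-2}$. Such a node $v$ activates in step $\tau$ with probability
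$$\frac{w(A_{\tau-1}\setminus A_{\tau-2},v)}{1-w(A_{\tau-2},v)},$$
as it does under a uniform threshold. Given activation, its parent is positive with probability $\varphi$, so $v$ is positive with probability (1). The two processes have the same transition probabilities. ∎

## Appendix B. Proof of Theorem 1

Sections B.1–B.3 concern one fixed channel.

### B.1. Rounding

**Lemma 2.** *For $y\in Q$ and $k\ge1$, the set $T$ drawn in Step 2 satisfies $\mathbb E\,g(T)\ge(p-2^{-k}a)\cdot y/(16k)$.*

*Proof.* Let $Y_t=\sum_{j<t}y_{X_j}$, and for $L\ge0$ put
$$\Phi(L)=\mathbf E\sum_t y_{X_t}\mathbf 1\{Y_t\ge L\},\qquad\Psi(L)=\mathbf P(Y_t\ge L\text{ for some position }t).$$
Apply (F) at the first position with $Y_t\ge L$. Since $y\in Q$, this gives $\Phi(L)\le\Psi(L)$.

That first position has $Y_t\le L+1$. So a path counted by $\Psi(L+3)$ contributes at least two to the sum in $\Phi(L)$, and $\Psi(L+3)\le\Phi(L)/2$. As $\Phi(0)=a\cdot y$, we obtain $\Phi(3k)\le2^{-k}a\cdot y$. Rewarded positions with $Y_t<3k$ therefore carry total $y$-weight at least $(p-2^{-k}a)\cdot y$.

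The node at such a position is drawn with probability $y_{X_t}/(8k)$. Given this, an earlier node of the path is drawn with probability at most $3/8$. By Markov's inequality, at least $K$ other nodes are drawn with probability at most $1/8$. The position is thus the first visit to $T$ with probability at least $y_{X_t}/(16k)$. Summing proves the lemma. ∎

### B.2. The Covering Lemma

**Lemma 3.** *Let $S$ be feasible and $\gamma\in(0,1]$. Let $E$ be an event on which the path meets $S$, determined by the path up to its first visit to $S$, with $\mathbf P(E)\ge\gamma h(S)$. Then there is $x\in[0,1]^{\mathcal V}$, supported on $S$, such that $(\gamma/8)x\in Q$ and*
$$\mathbf P(E\text{ holds and the path meets }T)\ge\mathbf P(E)/6.$$
*Here $T$ contains each $s$ independently with probability $x_s$, and $\mathbf P$ also averages over $T$.*

*Proof.* Put $\ell=\gamma/4$ and $\theta=\gamma/8$. For a given $x$, define
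$$m(u)=\mathbb P_u(X_t\notin T\text{ for all }t\ge1),\qquad\mu(u)=\mathbb P_u(\text{the path avoids }T)=(1-x_u)\,m(u).$$

*Choice of $x$.* Each $m(s)$ is a polynomial in $x$. By Brouwer's theorem, the map
$$x_s\mapsto\min\{1,\max\{0,\ x_s+m(s)-\theta\}\},\qquad s\in S,$$
has a fixed point in $[0,1]^S$. There, $x_s>0$ implies $m(s)\ge\theta$, and $x_s<1$ implies $m(s)\le\theta$. In particular,
$$\mu(s)\le\theta\quad\text{for all }s\in S.\tag{2}$$

*Feasibility.* Cutting a path can only help it avoid $T$. Hence (F) gives, for every $u$,
$$1\ge\sum_s\mathbb P_u(\text{the last visit to }T\text{ is at }s)\ge\sum_sG(u,s)\,x_s\,m(s)\ge\theta\sum_sG(u,s)\,x_s.$$
Since $|S|\le K$, we have $\theta x\in Q$.

*A collision inequality.* If the path ends by attempting to revisit $X_j$, put $J=j$. Otherwise put $J=\infty$. Let $A$ be the event that the whole path avoids $T$. Whenever position $t$ exists,
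$$\mu(X_t)\ \ge\ \mathbb E\Bigl[\mathbf 1_A\bigl(\mathbf 1\{J\ge t\}+\mathbf 1\{J<t\}\,\mu(X_J)\bigr)\Bigm|\mathcal F_t\Bigr].\tag{3}$$
To see this, couple the rest of the path with a fresh path from $X_t$ as in (F). On $A$, the rest of the path avoids $T$. If $J\ge t$, the two paths coincide. If $J<t$, the fresh path follows the rest of the path and then continues to $X_J$. Its remaining nodes are distinct from those it has already visited, so their memberships in $T$ are independent of the earlier ones. By (F), they all avoid $T$ with probability at least $\mu(X_J)$. This proves (3).

*Coverage.* Let $\sigma$ be the first position with $\mu(X_\sigma)\le\ell$, or $\infty$ if there is none. Then $J<\sigma$ implies $\mu(X_J)>\ell$. Put $B=A\cap\{\sigma<\infty\}\cap\{J\ge\sigma\}$. Applying (3) at the stopping time $\sigma$ gives
$$\ell\,\mathbf P(\sigma<\infty)\ \ge\ \mathbf P(B)+\ell\,\mathbf P(A,\ J<\sigma<\infty)\ =\ (1-\ell)\,\mathbf P(B)+\ell\,\mathbf P(A,\ \sigma<\infty).$$
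Since $T\subseteq S$, it follows that $(1-\ell)\mathbf P(B)\le\ell\,\mathbf P(A^c)\le\ell\,h(S)$. As $\ell\le1/4$, we get $\mathbf P(B)\le\gamma h(S)/3\le\mathbf P(E)/3$.

By (2), the first visit to $S$ occurs no earlier than $\sigma$. Apply (3) at that visit, on the event $E$. Together with (2), this gives
$$\theta\,\mathbf P(E)\ge\ell\,\mathbf P(E,\ A,\ J<\sigma).$$
Therefore $\mathbf P(E\cap A)\le\mathbf P(E)/2+\mathbf P(B)\le5\,\mathbf P(E)/6$. ∎

### B.3. The Value of the Linear Program

**Lemma 4.** *For every feasible $S$ with $g(S)>0$, there is $y\in Q$ with $a\cdot y\le h(S)$ and*
$$p\cdot y\ge\frac{g(S)^2}{7000\,h(S)}.$$
*On an acyclic network, one can take $p\cdot y\ge g(S)/2$.*

*Proof.* Every vector $y\in Q$ constructed below is supported on $S$. Applying (F) at the first visit to $S$ then gives $a\cdot y\le h(S)$.

*Acyclic networks.* The parity of a position is the parity of the number of odd steps before it. For $s\in S$, let $e(s)$ be the probability that a fresh path from $s$ has no later visit to $S$ of even parity. Put $e=0$ outside $S$.

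By (F), $\sum_sG(u,s)e(s)$ is the expected number of visits to $S$ that are last in their parity class. It is therefore at most two. By (P) and (F), $p\cdot e$ counts the last rewarded visit to $S$ on each path that has one, so $p\cdot e\ge g(S)$. Take $y=e/2$.

*General networks.* Write $g=g(S)$, $h=h(S)$, $\gamma=g/h$ and $\kappa=\gamma/72$. Let
$$S_1=\{s\in S:p(s)\ge\kappa\,a(s)\},\qquad S_0=S\setminus S_1.$$
A path avoiding $S_1$ has the same first visit to $S$ and to $S_0$. Hence $g\le h(S_1)+g(S_0)$, and one of two cases holds.

**Case 1: $h(S_1)\ge g/2$.** Apply Lemma 3 to $S_1$ with parameter one and the event that the path meets $S_1$. Then $y=x/8\in Q$ and $a\cdot x\ge h(S_1)/6$. Consequently
$$p\cdot y\ge\kappa\,a\cdot x/8\ge\kappa g/96=\gamma g/6912.$$

**Case 2: $g(S_0)\ge g/2$.** Call a visit to $S_0$ a *switch* if there is a next visit to $S_0$ and it has the opposite parity. Let $W$ be the $\mathbf E$-count of rewarded switches. We first show that $W\le g/24$.

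Channel 2 has no switches. In channel 1, the switches along a path are alternately rewarded and unrewarded, so the $\mathbf E$-count of all switches is at most $2W+h$. Let $o(s)$ be the probability that a fresh path from $s$ begins with a switch.

Use the coupling in (F) at a visit to $s\in S_0$. If the visit is a switch, the fresh path begins with one. Conversely, if the fresh path begins with a switch, the visit is either a switch or the last visit to $S_0$. Thus
$$W\le\sum_{s\in S_0}p(s)o(s)\le\kappa\sum_{s\in S_0}a(s)o(s)\le\kappa\,(2W+2h),$$
which gives $W\le3\kappa h=g/24$.

Now apply Lemma 3 to $S_0$ with parameter $\gamma/2$ and the event $E$ that the first visit to $S_0$ is rewarded. Then $y=\gamma x/16\in Q$, and the paths in $E$ that meet $T$ have mass at least $g/12$. Discarding those with a rewarded switch leaves mass at least $g/24$. By (P), every visit to $S_0$ on a remaining path is rewarded. Hence $p\cdot x\ge g/24$ and $p\cdot y\ge\gamma g/384$. ∎

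### B.4. Completing the Proof

Fix the set $S$ for which the claimed lower bound is largest. One channel has $g(S)\ge f^\star(S)/2$. In that channel, Lemma 4 gives $y\in Q$ with
$$a\cdot y\le f(S),\qquad p\cdot y\ge\beta f^\star(S),$$
where $\beta=\delta/28000$ in general and $\beta=1/4$ on acyclic networks.

Take $k=\lceil\log(2/(\beta\delta))\rceil=O(\log(2/\delta))$. The algorithm tries this value because $\delta\ge1/n$. The corresponding program has optimum
$$\Lambda\ge\beta f^\star(S)/2\ge1/(56000\,n).$$

Polynomially many simulations estimate every entry of $G$, $p$ and $a$ within $\epsilon_0=10^{-6}n^{-2}$, with probability at least $0.999$. Solve the program with the estimated objective and with constraint coefficients $\hat G(u,s)+\epsilon_0$. Its feasible region lies between $Q/2$ and $Q$. Its solution therefore has true objective at least $\Lambda/2-4n\epsilon_0\ge\Lambda/4$.

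By Lemma 2, each draw has expected $f^\star$ at least $\Lambda/(64k)$, which is at least inverse polynomial. Since $0\le f^\star\le n$, a draw attains half this amount with inverse-polynomial probability. Polynomially many draws and simulations thus identify a set of value $\Omega(\Lambda/k)$, with overall probability at least $0.99$. This is the claimed bound. ∎

## Appendix C. Proofs of the Hardness Results

Write $\alpha(\Gamma)$ for the independence number of an $N$-vertex graph $\Gamma$. We use two known results.

- For every constant $C$ there is $\Delta$ such that approximating $\alpha$ within $C$ is NP-hard on graphs of maximum degree $\Delta$ (Alon et al. 1995).
- For every sufficiently small $\epsilon'>0$, distinguishing $\alpha\ge(1-1/\sqrt2-\epsilon')N$ from $\alpha\le\epsilon'N$ is NP-hard (Khot et al. 2017, 2023).

In C.1 and C.2, arcs point in the direction of the reverse path. An *arc* $u\to u'$ of weight $w$ means that $u$ chooses parent $u'$ with probability $w$. Autonomy factors are $(0,0)$ unless specified.

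### C.1. Proof of Theorem 2

Assume that $1/\eta$ is an integer, and take $\eta=1$ for the claim about $f^-$. Let $\Gamma$ have maximum degree $\Delta$. Color it with $\chi=\Delta^2+1$ colors so that vertices within distance two have different colors. Let $U(i)$ be the set of neighbors of $i$ with larger color. Put $R=(\Delta+1)\Delta^\chi$.

*Tracks.* There are layers $0,\dots,D$. Between the first and last layers is one block for each color, in increasing order. A block consists of $\chi^2R$ *check layers*, indexed by $[\chi]\times[\chi]\times[R]$, followed by one *item layer*. Each vertex $j$ of $\Gamma$ is a node, called an *item*, in the item layer of its color.

Each vertex $i$ has a *track* with one node in every layer, ending at a node $z_i$. The track passes through the items in $U(i)$, and all its other nodes are private. Consecutive nodes are joined by *track arcs* of weight
$$\xi=\frac1{(\Delta+1)\,((D+1)\Delta)^{D+1}}.$$

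*Ladders.* For each $i$ and $\rho\in[R]$, form ladder $(i,\rho)$ as follows. For every $j\in U(i)$ and every other track $i'$ through $j$, take the node of track $i'$ in check layer $(\mathrm{col}\,i',\mathrm{col}\,i,\rho)$ of block $\mathrm{col}\,j$. By the coloring, different ladders are disjoint. The nodes of one ladder lie in distinct layers, all later than the layer of item $i$.

Link these nodes in decreasing order of layer, and then to item $i$, by arcs of weight $1-\xi$. Join $z_i$ to the first node of each of its ladders with weight $1/R$. If its ladders are empty, join $z_i$ to item $i$ with weight one. All these *back arcs* strictly decrease the layer. The weights leaving each node sum to at most one.

*Users.* Each $z_i$ has $(q^+,q^-)=(0,1)$. Put $\lambda=(D+3)(\Delta+1)$. Attach $M=\lambda/(\eta\xi^D)$ *customers* to the start of each track by arcs of weight one. Customers have factors $(\eta,1)$ for the $f^+$ problem and $(0,0)$ for the $f^-$ problem. Set $K=N$ and $\nu=N/(\Delta+1)$.

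Call a customer *successful* if its path meets $S$ and visits some $z_i$ strictly before first doing so. Then $f^\star(S)$ is $\eta$ times the expected number of successful customers, plus a term in $[0,\lambda\nu]$. That term accounts for non-customers and seeded customers, of which there are at most $N(D+3)$.

*Lower bound.* Seed a maximum independent set. For each seed $i$, track $i$ avoids the seeds and the ladders of $i$. A customer of that track follows it, and then a ladder to $i$, with probability at least $\xi^D(1-\xi)^D\ge\xi^D/2$. So the optimum is at least $\lambda\alpha(\Gamma)/2$. Since $\alpha(\Gamma)\ge\nu$ and $n=O_{\Delta,\eta}(N)$, this is at least $\delta_0n$ for a constant $\delta_0>0$.

*Upper bound.* Fix a feasible $S$. The items $i\in S$ with $U(i)\cap S=\emptyset$ form an independent set $I(S)$.

Before each track arc, a path visits at most $D+1$ layered nodes since its previous track arc or its start. At each of them it takes a track arc with probability at most $\Delta\xi$. So it uses more than $D$ track arcs with probability at most
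$$((D+1)\Delta\xi)^{D+1}=\xi^D/(\Delta+1).$$
Such paths contribute at most $\lambda\nu$ to $f^\star(S)$.

Every other successful path climbs to some $z_i$ by $D$ track arcs and then follows a ladder of $i$. At most $\Delta^\chi$ climbing routes end at $z_i$. A seed on a ladder therefore collects at most $\lambda\Delta^\chi/R$ from these paths, and all such seeds together collect at most $\lambda\nu$.

It remains to count paths whose first seed is item $i$. Suppose the climbing route differs from track $i$. Traced backward from $z_i$, it leaves track $i$ at some $j\in U(i)$, along another track $i'$. It contains all check nodes of track $i'$ in block $\mathrm{col}\,j$, and hence a node of every ladder of $i$. The path therefore ends before it can return to item $i$. So item $i$ collects only from track $i$. It collects at most $\lambda$, and only if $i\in I(S)$. In total,
$$f^\star(S)\le\lambda\,(|I(S)|+3\nu).$$

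An independent set of size at least $\nu$ can be found greedily. If $S$ is a $C$-approximation, the larger of that set and $I(S)$ has size at least $\alpha(\Gamma)/(8C)$. Choosing $\Delta$ large enough proves the theorem. ∎

### C.2. Proof of Theorem 3

Fix $\Delta$ for which approximating $\alpha$ within three is NP-hard, and put $d=\lceil(\log N)^{1/\epsilon}\rceil$. Let $\Gamma^d$ be the lexicographic power: two $d$-tuples are adjacent when their first differing coordinates are adjacent in $\Gamma$. It has $L=N^d$ vertices and independence number $\alpha(\Gamma)^d$. In lexicographic order, each neighborhood is a union of at most $m=\Delta d$ intervals. The vertices of $\Gamma^d$, called items, are the eligible nodes, and $K=L$.

*The road.* Build a sequence of layers, each with an upper and a lower *cell*. A cell is a directed path from an entry node to an exit node. Each exit has a straight arc to the next cell in its lane and a *crossing* arc to the next cell in the other lane. A hub leads to the first lower cell, and both last cells lead to a node $z$.

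Place the items in upper cells, in order. Leave $2m+1$ item-free layers before the first item, between consecutive items, and after the last. For each item $i$, fix a *designated route* from the hub to $z$ whose items are exactly the neighbors of $i$. Choose it to have exactly $2m$ crossings, each between two item-free layers. Pairs of unnecessary crossings can be added at the start to reach this number.

*Ladders.* Each crossing of this route involves two layers. In each of them, insert two consecutive new nodes $b\to t$ into the cell that the route avoids. Also insert a new node $t$ directly after item $i$, with $b=i$. This gives $k=4m+1$ pairs $(b_1,t_1),\dots,(b_k,t_k)$, numbered so that $b_k=i$. Add a node $z_i$ with factors $(0,1)$ and the $2k+1$ *extra arcs*
$$z\to t_k\to\cdots\to t_1\to z_i\to b_1\to\cdots\to b_k.\tag{4}$$

Let $n_0=O(mL)$ be the number of nodes built so far. Put $\xi=1/(4n_0L)$ and $\zeta=\xi^{2m+1}/n_0$. Crossing arcs have weight $\xi$, extra arcs have weight $\zeta$, and all other arcs so far have weight $1-2\xi$. The weights leaving each node sum to at most one.

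The hub has factors $(1,1)$ and is the only contrarian. Attach $M=n_0\,\xi^{-2m}\zeta^{-(2k+1)}$ customers to it by arcs of weight one. A customer is positive exactly when it is successful in the sense of C.1.

*Successful paths.* Let $z_i$ be the first node of its kind on a successful path. The path enters $z_i$ from $t_1$ and leaves to $b_1$. Suppose it visits $t_j$ before $z_i$ and $b_j$ after $z_i$. The path is simple, so it did not enter $t_j$ from $b_j$. It therefore entered from $t_{j+1}$, where $t_{k+1}=z$. From $b_j$ it can continue only to $b_{j+1}$, and it ends if $j=k$.

By induction, the only item it can reach after $z_i$ is $i$, and in reaching $i$ it traverses all of (4). The success probability is thus
$$\zeta^{2k+1}\sum_{i\in S}W_i(S),$$
where $W_i(S)$ is the total weight of simple paths from the hub to $z$ that avoid $S$, every $z_{i'}$, and the pairs of $i$.

We split $W_i(S)$ into three parts.

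- Paths using an extra arc have total weight at most $n_0\zeta\le\xi^{2m}/(2L)$.
- Every other path avoids the cells containing the pairs of $i$, so it makes all $2m$ designated crossings. Those making further crossings have total weight at most $\xi^{2m}((1+\xi)^{n_0}-1)\le\xi^{2m}/(2L)$.
- The designated route has weight between $\xi^{2m}/2$ and $\xi^{2m}$. It counts exactly when $S$ contains no neighbor of $i$.

Let $I(S)$ be the independent set of items in $S$ with no neighbor in $S$. Including the $n_0$ non-customers, we obtain
$$n_0|I(S)|/2\ \le\ f^+(S)\ \le\ n_0\,(|I(S)|+2).$$
A $2^d$-approximate $S$ therefore satisfies
$$\alpha(\Gamma)^d/(6\cdot2^d)\ \le\ \max\{|I(S)|,1\}\ \le\ \alpha(\Gamma)^d.$$
For large $N$, taking $d$-th roots approximates $\alpha(\Gamma)$ within three.

Finally, $\log n=O(m^2\log(n_0L))=O(d^{3+\epsilon})$. The reduction takes quasi-polynomial time, and $(\log n)^{1/3-\epsilon}\le d$ for large $N$. ∎

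### C.3. Proof of Proposition 1

In IC-N, a seed or a node activated by a positive neighbor turns positive with probability equal to its quality factor, and negative otherwise. A node activated by a negative neighbor turns negative. Edges below point in the direction of influence and have probability one.

Fix a large constant $R$. For each vertex $i$ of $\Gamma$, create an item and $R$ groups. Each group has two relays, one blocker and $R$ customers. Item $i$ points to the first relay, the first relay points to the second, and the second points to the group's customers. The items of the neighbors of $i$ point to the blocker, which also points to the customers. Blockers have quality factor zero and all other nodes have quality factor one. Set $K=N$, so $n=N(R^2+3R+1)$.

Seeding a maximum independent set makes $R^2\alpha(\Gamma)$ customers positive. Conversely, consider a group of $i$ that contains no seed. Its customers are positive only if $i$ is seeded and no neighbor of $i$ is, because the route through the blocker is shorter than the route through the relays. At most $N$ groups contain seeds, and there are $N(3R+1)$ non-customers. The optimum therefore lies between $R^2\alpha(\Gamma)$ and $R^2\alpha(\Gamma)+5RN$.

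Since $1-1/\sqrt2>1/4$, taking $R$ large and $\epsilon'$ small proves the proposition. ∎
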